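# How Fine Can Density-Based Mapper Be? Node Sizes, Min-Max Widths and Minimal Hypersurfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-based Mapper widens its cover at each sample according to the range of the lens on the $k$ nearest neighbours of that sample. Its slices and nodes therefore cannot be made arbitrarily small. We ask how small they can be when the lens is chosen freely. We find the sharp constants for $n$ samples from a closed manifold, with $\log n\ll k\ll n$.

After rescaling, the optimal size of the largest slice converges to the Almgren–Pitts width of the manifold, in the conformal metric that makes the data uniform. The optimal size of the largest node converges to an analogous width for connected components of level sets. In dimensions three to seven, every sequence of covers that asymptotically minimises the largest slice contains slices that subconverge to a minimal hypersurface. Finally, both limits are bounded independently of the sampling density, whereas no such bound holds for the slices of pullback covers that keep neighbouring samples together.

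## 1. Introduction

Mapper summarises a finite set of samples $\mathbb X_n$ by a graph (Singh et al., 2007). A function $f$, the *lens*, cuts the samples into overlapping slices. Each slice is clustered, and the clusters become the nodes. The largest slice is thus the largest input given to the clustering algorithm, and the largest node is the largest group of samples that is drawn as a single point.

In standard Mapper both can be reduced by narrowing the intervals, until the graph falls apart. Ruscitti and McInnes (2024) guard against this failure by widening the intervals locally, according to a nearest-neighbour estimate of the *lens-space density*. This puts a floor under the size of the nodes, and the floor depends on the lens. In this article we ask how low it can be over all lenses, including those fitted to the data.

The answer comes from the min-max theory of minimal hypersurfaces. Suppose that the samples have density $p$ on a closed $d$-manifold. Multiply the metric by $p^{2/d}$, and let $r$ be the typical distance to the $k$th neighbour in the new metric. We prove that, almost surely,
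$$
\min\,\#(\text{largest slice})=(W+o(1))\,2nr,\qquad \min\,\#(\text{largest node})=(W_c+o(1))\,2nr .
$$
Here $W$ is the Almgren–Pitts width of the new metric, and $W_c$ is its analogue for connected components of level sets. No other rule for the local widths does better, if samples with a common neighbour are required to share a slice.

Earlier convergence theorems for Mapper fix the lens and compare the output with its Reeb graph (Carrière et al., 2018; Brown et al., 2021; Pegoraro et al., 2026). Oulhaj et al. (2025) also track the masses of the nodes, for pullback covers. The closest work on our optimisation problem concerns layouts of random geometric graphs in a square. There, Díaz et al. (2001) found asymptotically optimal layouts for vertex separation, and Mitsche and Perarnau (2017) found the order of the pathwidth. Continuum limits are also known for problems that optimise a single cut (García Trillos and Slepčev, 2016; Müller and Penrose, 2020). Our problem requires control of a whole family of cuts, and of each of their components. The outcome parallels the approximation of the width by phase transitions (Guaraco, 2018; Dey, 2022). We borrow the method of cutting and pasting almost minimising sets from Chambers and Liokumovich (2020).

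Section 2 defines the covers and computes node sizes for a fixed lens. Section 3 introduces the two widths and the tools for building lenses. Section 4 proves the main result, Theorem 12. Section 5 compares density-based covers with pullback covers, and nodes with slices.

## 2. Density-Based Covers and Their Sizes

Let $X\subset\mathbb R^D$ be a closed connected smooth submanifold of dimension $d\ge2$, with induced metric $g_0$. Let $\mathbb X_n$ consist of the first $n$ terms of an i.i.d. sequence with smooth positive density $p$ on $X$. Assume that $k=k_n$ satisfies $k/\log n\to\infty$ and $k/n\to0$. For a sample $x$, let $\mathcal N(x)$ be the set of its $k$ nearest samples in $\mathbb R^D$, including $x$. Put
$$
g=p^{2/d}g_0,\qquad r=\left(\frac{k}{n\omega_d}\right)^{1/d},
$$
where $\omega_d$ is the volume of the unit $d$-ball. The volume measure of $g$ is the sampling distribution, so $g$ is the uniformising metric that underlies UMAP (McInnes et al., 2018).

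Geometric quantities refer to $g$ unless stated otherwise. For $\Sigma\subset X$, we write $|\Sigma|$ for its $(d-1)$-dimensional Hausdorff measure, or *area*, and $\Sigma^s$ for its closed $s$-neighbourhood.

### 2.1 Windows from the Lens-Space Density

**Definition 1 (Density-based cover).** A *lens* is any function $f:\mathbb X_n\to\mathbb R$. The *window* of a sample $x$ is
$$
I_x=\Big[\min_{\mathcal N(x)}f,\ \max_{\mathcal N(x)}f\Big].
$$
Let $U_1,\dots,U_N$ be open intervals covering $[\min f,\max f]$, with increasing left and right endpoints. The *density-based cover* consists of the *slices*
$$
V_i=\{x\in\mathbb X_n \mid I_x\cap U_i\ne\emptyset\}.
$$

The length of $I_x$ is $k\tilde\beta(x)$, where $\tilde\beta$ is the inverse lens-space density of Ruscitti and McInnes (2024, §3.1). Thus $V_i$ comes from a square kernel that is wider than $U_i$ by $k\tilde\beta(x)$. Their implementation also centres the kernel, smooths $\tilde\beta$ and applies a sigmoid. We study the unprocessed windows.

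Write $V(t)=\{x\mid t\in I_x\}$. If $U_i$ contains at most one value of $f$, then $V_i=V(t)$ for some $t\in U_i$. The sets $V(t)$ are therefore the slices of every sufficiently fine cover.

Our lower bounds apply to a larger class of covers.

**Definition 2 (Linked cover, node).** A sequence $V_1,\dots,V_N$ of subsets of $\mathbb X_n$ is an *ordered cover* if, for each sample $x$, the indices $i$ with $x\in V_i$ form a nonempty interval. It is *linked* if any two samples with $\mathcal N(x)\cap\mathcal N(y)\neq\emptyset$ lie in a common slice $V_i$. Its *nodes* are the single-linkage clusters of its slices at Euclidean scale $\delta_n$, where $\delta_n\to0$ and $\liminf\delta_n/r>0$.

Every density-based cover is linked, because $z\in\mathcal N(x)\cap\mathcal N(y)$ gives $f(z)\in I_x\cap I_y$. Being linked is the nearest-neighbour form of the usual requirement that there be no intersection-crossing edges.

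### 2.2 Counting Samples

Fix a smooth triangulation of $X$. We use its edgewise subdivisions (Edelsbrunner and Grayson, 2000). These have arbitrarily small mesh, bounded vertex degrees, and simplices of comparable size and finitely many shapes.

**Proposition 3.** *There are numbers $\eta=\eta_n\to0$ and subdivisions whose $d$-simplices, called cells, have diameter at most $\eta r$, such that the following hold almost surely for large $n$.*

1. *Every sample is interior to a cell, and each cell $c$ contains between $(1-\eta)n\operatorname{vol}c$ and $(1+\eta)n\operatorname{vol}c$ samples.*
2. *Uniformly in $x$, the set $\mathcal N(x)$ contains all samples within $(1-o(1))r$ of $x$, and none beyond $(1+o(1))r$.*
3. *Any two samples within $(2-o(1))r$ of each other have a common neighbour.*

**Proof.** Choose $\eta\to0$ with $\eta^{d+2}k/\log n\to\infty$, and take cells of volume at least $c_0(\eta r)^d$ for a constant $c_0>0$. There are eventually at most $n$ cells. By Chernoff's inequality, each violates the count in (1) with probability at most $2\exp(-c_1\eta^{d+2}k)$. Borel–Cantelli gives (1).

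For fixed $\lambda>0$, the Euclidean ball about $x$ of radius $\lambda r\,p(x)^{-1/d}$ meets $X$ in a set lying between $g$-balls of radii $(\lambda\pm o(1))r$. By (1), it contains $(\lambda^d+o(1))k$ samples. This gives (2). For (3), take a sample from a cell containing the midpoint. ∎

From now on we work on this event. All remaining arguments are deterministic, so lenses and covers may depend on the samples in any way.

### 2.3 Node Sizes for a Fixed Lens

A *contour* of a function on $X$ is a connected component of one of its level sets.

**Proposition 4.** *Let $t$ be a regular value of a smooth function $f:X\to\mathbb R$. For large $n$, the nodes of $V(t)$ correspond bijectively to the contours $C\subset f^{-1}(t)$, and the node of $C$ contains $(|C|+o(1))\,2nr$ samples. The same holds if each window is replaced by the interval of equal length centred at $f(x)$.*

**Proof.** Windows have length $O(r)$, so only samples within $O(r)$ of $f^{-1}(t)$ are relevant. For these, Taylor's formula and Proposition 3 show that the endpoints of $I_x$ are $f(x)\pm(1+o(1))r\|\nabla f(x)\|$. Moreover,
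$$
|f(x)-t|=(1+o(1))\,\|\nabla f(x)\|\operatorname{dist}(x,f^{-1}(t)).
$$
For either kind of window, $V(t)$ therefore lies between the sets of samples in two tubes about $f^{-1}(t)$, of radii $(1\pm o(1))r$.

The tube about $C$ is connected and has volume $(2|C|+o(1))r$. Proposition 3(1) gives the count. It also shows that the samples of $V(t)$ near $C$ are joined by steps of length $o(r)$, so they form one cluster. Distinct contours are a positive distance apart, so their clusters are distinct. ∎

The gradient of the lens has cancelled, and the size of a node depends only on its contour. Ruscitti and McInnes suggest that their algorithm may be related to a UMAP-like uniformisation, and Proposition 4 gives one precise sense in which it is. In the original metric, $|C|=\int_Cp^{1-1/d}$. The same weight governs cuts in nearest-neighbour graphs (Maier et al., 2008).

## 3. Widths and the Construction of Lenses

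Proposition 4 suggests minimising the largest area of a level set or a contour. This section defines these two problems and develops a way to build functions whose level sets have controlled area.

A *polyhedron* is a subcomplex of a linear subdivision of the fixed triangulation. A *domain* is a polyhedron, possibly empty, that is the closure of its interior. Set operations on domains are followed by taking the closure of the interior. We write $P(E)$ for perimeter, so that $P(E)=|\partial E|$ for a domain.

We use standard facts about sets of finite perimeter (Giusti, 1984). In particular, they can be approximated by domains in volume and perimeter, and
$$
P(E\cap E')+P(E\cup E')\le P(E)+P(E').\tag{1}
$$

### 3.1 Two Widths

**Definition 5 (Tame function, widths).** A piecewise linear (PL) function is *generic* if its local extrema form a set of dimension at most $d-2$. A function on $X$ is *tame* if it is smooth and Morse, or PL and generic. Define
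$$
W=\inf_{f\text{ tame}}\ \sup_t|f^{-1}(t)|,\qquad W_c=\inf_{f\text{ tame}}\ \sup_{C\text{ a contour of }f}|C| .
$$

Clearly $W_c\le W$. Bounds on the areas of individual contours are studied by Liokumovich and Maximo (2023).

**Proposition 6.** *Let $f$ be tame.*

1. *The set $f^{-1}(t)$ is the reduced boundary of $\{f\le t\}$, up to zero area. The sublevel set is $L^1$-continuous in $t$, and the area measure on $f^{-1}(t)$ is weakly continuous in $t$.*
2. *As $s\to0$, we have $\operatorname{vol}\Sigma^s\le2s|\Sigma|+o(s)$, uniformly over all unions $\Sigma$ of contours at a common level.*
3. *If all contours have area less than $a$, there is $\gamma>0$ such that every level set splits into pieces of area less than $a$, at mutual distances greater than $\gamma$.*

**Proof.** Suppose first that $f$ is Morse. In a Morse chart, each level set is a union of $2d$ uniformly Lipschitz graphs, according to which coordinate is largest in absolute value and to its sign. Its part within $b$ of the critical points therefore has area $O(b^{d-1})$. For $s<b$, the $s$-neighbourhood of this part has volume $O(sb^{d-1})$. Elsewhere the level sets vary smoothly, and the normal exponential map has Jacobian $1+O_b(s)$. Letting $b\to0$ proves (1) and (2).

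Suppose next that $f$ is generic, and triangulate so that it is affine on simplices. It is nonconstant on each $d$-simplex. The area measure of its section of that simplex varies continuously, except when a facet lies in the level set. By genericity, $f$ is then larger on one side of the facet and smaller on the other, so the facet is counted once in each one-sided limit. This proves (1).

For (2), the set $\Sigma$ is a union of boundedly many convex polytopes with disjoint relative interiors. Their faces of dimension at most $d-2$ have $s$-neighbourhoods of volume $O(s^2)$. The rest of $\Sigma^s$ is covered by normal segments, with Jacobian $1+O(s)$.

For (3), fix a level $t_0$ and surround its finitely many contours by neighbourhoods with disjoint closures. Nearby level sets lie in their union and, by (1), have area less than $a$ in each of them. Compactness of $f(X)$ finishes the proof. ∎

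### 3.2 Sweeping and Gluing

Call two PL functions *transverse* on an open set if their differentials are linearly independent almost everywhere on it. They then take any given pair of values on a set of dimension at most $d-2$. The local extrema of a PL function lie on finitely many levels. It follows that a minimum or maximum of pairwise transverse generic functions is generic.

The next statement is a qualitative form of the width-volume inequality of Guth (2007).

**Proposition 7.** *For every $\epsilon>0$ there is $v(\epsilon)>0$ with the following property. Let $T$ be a polyhedron whose components each have volume at most $v(\epsilon)$, and let $\mathcal S$ be a finite set of generic functions. Then there is a PL function $h:X\to(0,1)$ such that*
$$
|T\cap\{h=s\}|\le\epsilon\quad\text{for all }s,
$$
*and such that, on $\operatorname{int}T$, it is generic and transverse to each member of $\mathcal S$.*

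**Proof.** Take an edgewise subdivision with hat functions $\lambda_1,\dots,\lambda_m$, and put $q_l=3-3(d+1)\lambda_l$. The sets $\{q_l<1\}$ cover $X$. For $b\le2$, the set $\{q_l=b\}$ consists of boundedly many hyperplane sections of simplices. It therefore has area at most $\epsilon/2$ if the subdivision is fine enough. Let $\Lambda$ exceed the Lipschitz constants of the $q_l$, and put $v(\epsilon)=\epsilon/(4m\Lambda)$.

These properties survive small changes of the vertex values. Since $d\ge2$, such changes make the $q_l$ generic, pairwise transverse, and transverse to $\mathcal S$.

Suppose that $T$ is connected. The coarea formula gives
$$
\int_1^2\sum_l|T\cap\{q_l=b\}|\,db\le\epsilon/4 .
$$
The integrand has finitely many discontinuities, so it is below $\epsilon/2$ on some interval $[b_0,b_1]\subset(1,2)$. Choose strictly increasing PL functions $\phi_l$ that send $\min q_l,\ b_0,\ b_1$ to $l,\ l+1,\ m+2$ respectively. Put $h=\min_l\phi_l\circ q_l$, so that $h<m+1$.

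A nonempty level set $\{h=s\}$ lies in the union of the sets $\{q_l=\phi_l^{-1}(s)\}$ with $l\le s$. For all these $l$ except $\lfloor s\rfloor$, we have $\phi_l^{-1}(s)\in[b_0,b_1]$. Its area in $T$ is therefore at most $\epsilon$. The function $h$ is generic by the observation above, and it inherits transversality from the $q_l$.

In general, apply this construction to each component of $T$, rescale the resulting functions into disjoint subintervals of $(0,1)$, and extend to $X$. ∎

A *defining function* is a generic function $\sigma$ that is affine on the simplices of some triangulation and nonzero at its vertices. For small $|\tau|$, the set $\{\sigma\le\tau\}$ is a domain with boundary $\{\sigma=\tau\}$, and its perimeter is continuous in $\tau$.

Every domain $E$ can be *thickened*: there is a defining function with $E\subset\{\sigma<0\}$, such that $\{\sigma\le0\}$ lies in any prescribed neighbourhood of $E$ and has perimeter arbitrarily close to $P(E)$. Indeed, make $E$ a full subcomplex. Assign $-c$ to its vertices and $1-c$ to the others, with $c>0$ small, and then perturb these values to be distinct.

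We will also cut and paste. Let $E,E'$ be domains, let $Q$ be a polyhedron, and let $T$ contain $\partial E$, $\partial E'$ and the symmetric difference $E\triangle E'$. The boundary of $E''=(E\setminus Q)\cup(E'\cap Q)$ lies in
$$
(\partial E\setminus Q)\cup(\partial E'\cap Q)\cup(T\cap\partial Q).
$$
Consequently,
$$
P(E)\le P(E'')+\epsilon\quad\Longrightarrow\quad|\partial E\cap Q|\le|\partial E'\cap Q|+|T\cap\partial Q|+\epsilon.\tag{2}
$$

**Proposition 8.** *Let $\sigma_0,\dots,\sigma_N$ be defining functions, and write $E_i(\tau)=\{\sigma_i\le\tau\}$ and $E_i=E_i(0)$. Suppose that $E_0=\emptyset$, $E_N=X$ and $E_{i-1}\subset\operatorname{int}E_i$. Put $S_i=\{\sigma_{i-1}\ge0\ge\sigma_i\}$. Let $h_i:X\to(0,1)$ be PL functions that, on $\operatorname{int}S_i$, are generic and transverse to $\sigma_{i-1}$ and $\sigma_i$.*

*For every small $\tau>0$ there is a generic $F:X\to[0,N]$ with $F^{-1}(i)=\partial E_i$, such that for $s\in[0,1]$ the level set $F^{-1}(i-1+s)$ lies in $S_i$ and in*
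$$
\big(\partial E_{i-1}(s\tau)\cap\{h_i\ge s\}\big)\ \cup\ \big(\partial E_i((s-1)\tau)\cap\{h_i\le s\}\big)\ \cup\ \{h_i=s\}.\tag{3}
$$

**Proof.** For small $\tau$, the open sets $\{\sigma_i<-\tau\}$ and $\{\sigma_{i-1}>\tau\}$ cover $X$. On $S_i$ define
$$
F=i-1+\begin{cases}\min(h_i,\ \sigma_{i-1}/\tau)&\text{where }\sigma_i<-\tau,\\ \max(h_i,\ 1+\sigma_i/\tau)&\text{where }\sigma_{i-1}>\tau.\end{cases}
$$
Both cases give $i-1+h_i$ on their overlap. The definitions on $S_i$ and $S_{i+1}$ both give $i$ on $S_i\cap S_{i+1}=\partial E_i$, and nonconsecutive shells are disjoint. Hence $F$ is a PL function, and (3) follows from the formula.

In the interior of each shell, $F$ is generic by transversality. It has no local extremum on $\partial E_i$, since it is smaller on one side and larger on the other. ∎

### 3.3 The Almgren–Pitts Width

The *Almgren–Pitts width* is the infimum of $\sup_tP(\Omega_t)$ over $L^1$-continuous paths $(\Omega_t)_{t\in[0,1]}$ with $\Omega_1=X\setminus\Omega_0$. The boundaries of these paths are the one-parameter sweepouts of $X$ by mod 2 cycles.

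Chambers and Liokumovich (2020) showed that smooth sweepouts can be replaced by level sets of Morse functions. We need a variant for sets of finite perimeter. An *$(a,v)$-chain* is a finite sequence of sets of perimeter at most $a$ in which consecutive sets have symmetric difference of volume at most $v$.

**Proposition 9.** *If some set is joined to its complement by an $(a,v(\epsilon)/3)$-chain, then $W\le a+5\epsilon$. Consequently, $W$ is the Almgren–Pitts width of $(X,g)$.*

**Proof.** Put $a'=a+\epsilon$ and $v=2v(\epsilon)/3$. By approximation, some domain is joined to its complement by an $(a',v)$-chain of domains. Choose a common triangulation for them. The first two steps take place in the finite family of unions of its $d$-simplices.

*Reaching $\emptyset$ and $X$.* Let $\mathcal C$ be the family of sets that can be reached from the first domain by $(a',v)$-chains. It is closed under complements. Let $\Omega$ have least perimeter in $\mathcal C$, and take a chain $(\Omega_j)$ from $\Omega$ to its complement.

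We show by induction that $\Omega\cap\Omega_j$ and $\Omega\cup\Omega_j$ lie in $\mathcal C$. Each is within $v$ of its predecessor, so it suffices to bound its perimeter by $a'$. By (1), the two perimeters sum to at most $P(\Omega)+a'\le2a'$, so one of the two sets lies in $\mathcal C$. Its perimeter is then at least $P(\Omega)$, and the other perimeter is at most $a'$ as well. At the end of the chain we obtain $\emptyset,X\in\mathcal C$.

*Nesting.* We use the uncrossing argument of Bienstock and Seymour (1991). Consider sequences $\emptyset=\Omega_0,\dots,\Omega_m=X$ with $P(\Omega_j)\le a'$ and $\operatorname{vol}(\Omega_j\setminus\Omega_{j-1})\le v$, for a fixed $m$ for which they exist. Minimise $\sum P(\Omega_j)$, and then $\sum\operatorname{vol}\Omega_j$.

Suppose that $\Omega_{j-1}\not\subset\Omega_j$. Replacing $\Omega_j$ by $\Omega_{j-1}\cup\Omega_j$ preserves the volume conditions, so $P(\Omega_{j-1}\cup\Omega_j)\ge P(\Omega_j)$. By (1), $P(\Omega_{j-1}\cap\Omega_j)\le P(\Omega_{j-1})$. Replacing $\Omega_{j-1}$ by the intersection also preserves the volume conditions, and contradicts minimality. The sequence is therefore nested.

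*Interpolating.* Thicken $\Omega_m,\Omega_{m-1},\dots,\Omega_0$ in turn. This gives domains $\emptyset=E_0,E_2,\dots,E_{2m}=X$, each in the interior of the next, with perimeters less than $a+2\epsilon$. We may arrange that the closed shell $T_j$ between $E_{2j-2}$ and $E_{2j}$ has volume at most $v(\epsilon)$.

Call a domain $E$ admissible if $E_{2j-2}\subset\operatorname{int}E$ and $E\subset\operatorname{int}E_{2j}$. Choose an admissible $E_{2j-1}$, with a defining function, whose perimeter exceeds the admissible infimum by less than $\epsilon$. Apply Proposition 8, taking $h_{2j-1}=h_{2j}=h$ from Proposition 7 for $T_j$.

For small $\tau$, (3) places each noninteger level set in
$$
(\partial E\cap Q)\cup(\partial E'\setminus Q)\cup(T_j\cap\{h=s\}).
$$
Here $Q$ is $\{h\le s\}$ or $\{h\ge s\}$. The domain $E$ is an admissible perturbation of $E_{2j-1}$, still within $\epsilon$ of the infimum. The domain $E'$ is an admissible perturbation of $E_{2j-2}$ or $E_{2j}$, with $P(E')<a+2\epsilon$. By (2), the level set has area at most $P(E')+3\epsilon<a+5\epsilon$. Integer level sets have area at most $a+3\epsilon$. This proves the first claim.

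Every sweepout contains chains with arbitrarily small steps, so $W$ is at most the Almgren–Pitts width. Proposition 6(1) gives the reverse inequality. ∎

## 4. Convergence to the Min-Max Width

An optimised lens need not resemble any continuous function, so Proposition 4 gives no lower bound. Instead, we use the slices of a cover to construct a new tame function, whose level sets have area controlled locally by the number of samples. We begin with a continuous version of this construction and then pass to samples. The main theorem follows at the end of the section.

### 4.1 From Continuous Covers to Tame Functions

In the next statement, $A_i$ is the region that the cover has left behind at step $i$, and $B_i$ is the region that it has not yet reached.

**Proposition 10.** *Let $\rho,\epsilon>0$. Let*
$$
\emptyset=A_1\subset\dots\subset A_{N+1}=X,\qquad X=B_0\supset\dots\supset B_N=\emptyset
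$$
*be domains with $\operatorname{dist}(A_{i+1},B_i)>\rho$. Put $G_i=X\setminus(A_i\cup B_i)$, taken as an open set, and suppose that every component of $\overline{G_i}$ has volume at most $v(\epsilon)$.*

*Then there is a generic function $F$ such that each level set $\Sigma$ lies in some $G_i$ and satisfies, for every polyhedron $Q$,*
$$
|\Sigma\cap Q|\le\frac{\operatorname{vol}(G_i\cap Q)}{\rho}+2\,|G_i\cap\partial Q|+5\epsilon.\tag{4}
$$

**Proof.** For $0\le i\le N$, let $\mathcal A_i$ be the family of domains $E$ with $A_{i+1}\subset\operatorname{int}E$ that are disjoint from $B_i$. The *excess* of $E\in\mathcal A_i$ is $P(E)-\inf_{\mathcal A_i}P$. Let $H_i$ be the open complement of $A_{i+1}\cup B_i$. Note that $H_{i-1}\cup H_i\subset G_i$.

*A local bound.* We claim that every $E\in\mathcal A_i$ of excess at most $\epsilon$ satisfies, for every polyhedron $Q$,
$$
|\partial E\cap Q|\le\operatorname{vol}(H_i\cap Q)/\rho+|H_i\cap\partial Q|+\epsilon.\tag{5}
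$$
If $A_{i+1}$ or $B_i$ is empty, the infimum is zero and the claim is clear.

Otherwise there is a PL function $u$ with $\|\nabla u\|\le1$, with $u\le0$ on $A_{i+1}$ and $u\ge\rho$ on $B_i$. To obtain it, smooth the distance to $A_{i+1}$, interpolate on a fine edgewise subdivision, and make a small affine correction. The strict inequality in the hypothesis leaves room for these changes.

By the coarea formula, some $s\in(0,\rho)$ that is not a vertex value satisfies
$$
|Q\cap\{u=s\}|\le\operatorname{vol}(H_i\cap Q)/\rho .
$$
The domain $E'=\{u\le s\}$ lies in $\mathcal A_i$, and so does $(E\setminus Q)\cup(E'\cap Q)$. Now (2) gives (5).

*Nested almost minimisers.* Put $\theta=\epsilon/(N+1)$ and $E_0=\emptyset$. Suppose that $E_{i-1}\in\mathcal A_{i-1}$ has excess less than $i\theta$. Choose $E\in\mathcal A_i$ with excess less than $\theta$. Then $E\cap E_{i-1}\in\mathcal A_{i-1}$ and $E\cup E_{i-1}\in\mathcal A_i$. By (1), the union has excess less than $(i+1)\theta$. Thicken it to obtain $E_i\in\mathcal A_i$ with the same bound.

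The $E_i$ are as in Proposition 8, and $S_i\subset G_i$. For small $|\tau|$, the domains $E_i(\tau)$ remain in $\mathcal A_i$ with excess less than $\epsilon$.

*Gluing.* Take $h_i$ from Proposition 7 for $\overline{G_i}$, and let $F$ be given by Proposition 8. Let $\Sigma=F^{-1}(i-1+s)$. Apply (5) to $E_{i-1}(s\tau)$ on $Q\cap\{h_i\ge s\}$, and to $E_i((s-1)\tau)$ on $Q\cap\{h_i\le s\}$.

The two volume terms sum to at most $\operatorname{vol}(G_i\cap Q)/\rho$. Each boundary term is at most $|G_i\cap\partial Q|+\epsilon$, and each excess term is $\epsilon$. The last set in (3) contributes at most one more $\epsilon$. This proves (4). ∎

### 4.2 Convergence for Discrete Covers

**Proposition 11.** *Suppose that $\rho/r$ tends to a positive constant. Consider any ordered cover in which every two samples at distance at most $\rho$ share a slice. Then some slice has at least $(W-o(1))n\rho$ samples, and some node has at least $(W_c-o(1))n\rho$ samples. The error terms do not depend on the cover.*

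**Proof.** We may assume that every node has at most $(W+1)n\rho$ samples, since otherwise both claims hold.

Let $A_i$ be the union of the cells containing a sample whose indices are all less than $i$. Define $B_i$ in the same way, using indices greater than $i$. A sample defining $A_{i+1}$ shares no slice with a sample defining $B_i$. Hence
$$
\operatorname{dist}(A_{i+1},B_i)>\rho':=\rho-2\eta r .
$$

The set $\overline{G_i}$ is the union of the remaining cells, and all their samples lie in $V_i$ because the cover is ordered. Samples in touching cells are within $2\eta r=o(\delta_n)$ of each other. The samples in a component $Z$ of $\overline{G_i}$ therefore belong to a single node $\nu(Z)$. Proposition 3 gives
$$
(1-\eta)\,n\operatorname{vol}G_i\le\#V_i,\qquad(1-\eta)\,n\operatorname{vol}Z\le\#\nu(Z).\tag{6}
$$

In particular $\operatorname{vol}Z=O(r)$, so Proposition 10 applies with $\rho'$ and some $\epsilon_n\to0$. Let $F$ be the resulting function. Taking $Q=X$ in (4) gives
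$$
W\le\sup_t|F^{-1}(t)|\le\frac{\max_i\#V_i}{(1-\eta)n\rho'}+5\epsilon_n .\tag{7}
$$
Each contour of $F$ lies in a component $Z$ of the corresponding $\overline{G_i}$, and $G_i\cap\partial Z=\emptyset$. Taking $Q=Z$ gives
$$
W_c\le\frac{\max_Z\#\nu(Z)}{(1-\eta)n\rho'}+5\epsilon_n .\qquad∎
$$

To identify the limiting slices, we use the Almgren–Pitts theorem in the form given by Marques and Neves (2016, Theorem 3.8).

> Let $3\le d\le7$. Consider the homotopy class of paths $t\mapsto\partial\Omega_t$ of mod 2 cycles, with $\Omega_t$ running continuously from $\emptyset$ to $X$, that are continuous both as flat chains and as varifolds. Suppose that the maximal areas of a sequence of such paths tend to their infimum over the class, which is positive. Then, along a subsequence, one can select a cycle from each path so that the selected cycles converge as varifolds to a smooth closed embedded minimal hypersurface with integer multiplicities. Its total area is that infimum.

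A flat-continuous path with continuous area is continuous as a path of varifolds (Pitts, 1981, §2.1). By Propositions 6 and 9, tame functions therefore give paths in this class, and the infimum is $W$.

**Theorem 12.** *Under the assumptions of Section 2, the following hold almost surely.*

1. *With minima taken over all lenses and all their density-based covers,*
$$
\frac{\min\,\#(\text{largest slice})}{2nr}\longrightarrow W,\qquad\frac{\min\,\#(\text{largest node})}{2nr}\longrightarrow W_c .
$$
*The limits are the same if the minima are taken over all linked covers.*

2. *Let $3\le d\le7$, and take any sequence of linked covers whose largest slices have $(W+o(1))\,2nr$ samples. Along a subsequence there are slices $V_{i_n}$ such that, for every continuous function $\chi$,*
$$
\frac1{2nr}\sum_{x\in V_{i_n}}\chi(x)\longrightarrow\sum_jm_j\int_{\Gamma_j}\chi .
$$
*Here the $\Gamma_j$ are disjoint smooth closed embedded minimal hypersurfaces of $(X,g)$, the $m_j$ are positive integers, and $\sum_jm_j|\Gamma_j|=W$.*

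**Proof.** (1) By Proposition 3(3), every linked cover satisfies the hypothesis of Proposition 11 with $\rho=(2-o(1))r$. This gives both lower bounds.

For the upper bounds, restrict a tame function $f$ to the samples, and choose the intervals so that every slice is some $V(t)$. If $t\in I_x$, the intermediate value theorem shows that $f^{-1}(t)$ meets the ball about $x$ of radius $s=(1+o(1))r$. By Propositions 3(1) and 6(2),
$$
\#(\mathbb X_n\cap\Sigma^s)\le(1+\eta)\,n\operatorname{vol}\Sigma^{s+\eta r}\le(|\Sigma|+o(1))\,2nr ,
$$
uniformly over unions $\Sigma$ of contours at a common level.

Taking $\Sigma=f^{-1}(t)$ bounds the slices. Since $s,\delta_n\to0$, each node eventually lies within $s$ of a single piece from Proposition 6(3). Taking $\Sigma$ to be that piece bounds the nodes. It remains only to take the infimum over $f$.

(2) Let $F_n$ be the functions constructed in Proposition 11. By (7), their maximal level areas tend to $W$. The min-max theorem provides a subsequence and level sets $\Sigma_n$ of $F_n$ whose area measures converge to a measure $\mu'$ of the stated form, with mass $W$.

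Let $i_n$ be the index associated with $\Sigma_n$ in (4). Let $\mu_n$ be the counting measure of $V_{i_n}$ divided by $2nr$. After passing to a further subsequence, $\mu_n$ converges weakly to a measure $\mu$ of mass at most $W$.

Fix a PL function $\chi:X\to[0,1]$. Apply (4) to $Q=\{\chi\ge b\}$ and integrate over $b\in(0,1)$. The coarea formula gives
$$
\int_{\Sigma_n}\chi\le\frac1{\rho'}\int_{G_{i_n}}\chi+2\operatorname{Lip}(\chi)\operatorname{vol}G_{i_n}+5\epsilon_n .
$$
By (6), $\operatorname{vol}G_{i_n}=O(r)$. Applying Proposition 3(1) cell by cell bounds the first term on the right by $\int\chi\,d\mu_n+o(1)$. Hence $\int\chi\,d\mu'\le\int\chi\,d\mu$ for all such $\chi$, and so $\mu'\le\mu$. Since $\mu(X)\le W=\mu'(X)$, the two measures are equal. ∎

The same argument determines a classical graph parameter. The *pathwidth* of a graph is one less than the least possible size of the largest slice, over ordered covers in which every edge lies in a slice.

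**Corollary 13.** *Almost surely, the $k$-nearest-neighbour graph of $\mathbb X_n$ has pathwidth $(W+o(1))\,nr$.*

**Proof.** Proposition 11 with $\rho=(1-o(1))r$ gives the lower bound. For the upper bound, take a tame $f$ and use the slices $\mathbb X_n\cap f^{-1}(t)^s$, where $s=(\frac12+o(1))r$ is at least half the length of every edge. A sample $x$ lies in the slice at $t$ exactly when $t$ belongs to the interval $f(\{x\}^s)$. Each edge lies in the slice through its midpoint. Count the samples as in Theorem 12. ∎

## 5. Comparisons

We now examine the constants in Theorem 12. We first consider their dependence on the sampling density, and then the relation between them.

### 5.1 Density-Based Covers and Pullback Covers

Density-based Mapper was designed for unevenly sampled data. The next result shows that, measured by the largest slice, its advantage on such data is unbounded. This remains true when standard Mapper is given its own best lens.

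**Proposition 14.** *There is a constant $C$, depending only on $(X,g_0)$, such that $W\le C$ for every density $p$. In contrast, for every $M$ there is a smooth positive density for which, almost surely for large $n$, every linked pullback cover $\{f^{-1}(U_i)\}$ of every lens has a slice with at least $M\cdot2nr$ samples.*

**Proof.** Glynn-Adey and Liokumovich (2017, Theorems 1.3 and 5.1) bound the Almgren–Pitts width by $C\operatorname{vol}(X)^{(d-1)/d}$, where $C$ depends only on the conformal class. The metric $g$ is conformal to $g_0$ and has volume one, so Proposition 9 gives the first claim.

Now take a linked pullback cover, and join a sample minimising $f$ to a sample maximising $f$ by a shortest geodesic. By Proposition 3, we can follow it through samples in $m\le(\operatorname{diam}(X,g)+o(1))/2r$ steps, with consecutive samples having a common neighbour. Each step lies in some $f^{-1}(U_i)$. The corresponding $m$ intervals cover $[\min f,\max f]$, so one of their slices has at least $n/m$ samples. It therefore suffices to make $\operatorname{diam}(X,g)<1/M$.

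Fix distinct points $z_1,\dots,z_J$ and a smooth function $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,\frac12]$ and zero on $[1,\infty)$. For small $b$, put
$$
\phi=1+b^{-1}\sum_j\psi\big(\operatorname{dist}_{g_0}(\cdot,z_j)/b\big).
$$
The metric $\phi^2g_0$ has volume at least $c_dJ$, for a constant $c_d>0$. In this metric, every point is within $1+b$ of the complement of the $J$ balls of $g_0$-radius $b$. Paths can be diverted around these balls at cost $O(Jb)$. For small $b$, the diameter is thus at most $\operatorname{diam}(X,g_0)+3$. Taking $p$ proportional to $\phi^d$ gives $\operatorname{diam}(X,g)=O(J^{-1/d})$. ∎

### 5.2 Nodes and Slices

A lens might keep its nodes small by splitting each level set into many contours. We show that this saves at most a constant factor, and that it saves nothing under positive Ricci curvature.

**Proposition 15.** *We always have $W_c>0$. If $d\le7$ and $g$ has positive Ricci curvature, then $W_c=W$.*

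**Proof.** Fix $a>0$. Suppose that every contour of area at most $a$ of a tame function bounds a set, as a mod 2 cycle. Suppose also that some sets of perimeter at most $a$ are designated *small*, with these properties:

- (i) The empty set is small, and exactly one set in each complementary pair is small.
- (ii) Smallness is locally constant in $L^1$.
- (iii) A symmetric difference of small sets whose perimeters sum to at most $a$ is small.

We claim that $W_c\ge a$. Otherwise, take a tame $f$ whose contours all have area less than $a$. Let $\Omega_t$ be the symmetric difference of the small sets bounded by the contours at level $t$. The set $\Omega_t\triangle\{f\le t\}$ has no boundary, so it is $\emptyset$ or $X$. It is $\emptyset$ for $t<\min f$ and $X$ for $t>\max f$. We obtain a contradiction by showing that it is locally constant.

Fix $t_0$, and surround its contours $C_j$ by neighbourhoods $O_j$ with disjoint closures. For $t$ near $t_0$, the set $Y=\{f\le t\}\triangle\{f\le t_0\}$ lies in their union, and $\Sigma_j=f^{-1}(t)\cap O_j$ has area less than $a$. Let $K_j$ be the small set bounded by $C_j$. Then $K_j\triangle(Y\cap O_j)$ is bounded by $\Sigma_j$, and it is small by (ii). By (i) and (iii), it is the symmetric difference of the small sets bounded by the contours in $\Sigma_j$. Thus $\Omega_t=\Omega_{t_0}\triangle Y$, which proves the claim.

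For sufficiently small $a$, the isoperimetric inequality shows that every cycle of area at most $a$ bounds a set of volume less than $1/5$. Calling these sets small gives (i)–(iii). Hence $W_c>0$.

Now assume positive Ricci curvature and $d\le7$, and let $a<W$. The fundamental group is finite and surjects onto that of the Reeb graph of any tame function. This Reeb graph is therefore a tree, and every contour bounds. By Proposition 9, there is $v>0$ such that no $(a,v)$-chain joins $\emptyset$ to $X$.

Let $P(\Omega)\le a$. The sets that can be reached from $\Omega$ by $(P(\Omega),v)$-chains form an $L^1$-compact family. A member of least perimeter minimises perimeter among all sets within $L^1$-distance $v$ of it. As $d\le7$, its boundary is a smooth two-sided stable minimal hypersurface. Positive Ricci curvature makes the second variation at unit normal speed negative, so this boundary is empty.

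Thus a $(P(\Omega),v)$-chain joins $\Omega$ to exactly one of $\emptyset$ and $X$. Call $\Omega$ small in the first case. Properties (i) and (ii) follow from the choice of $v$. For (iii), let $\Omega$ and $\Omega'$ be small, with $P(\Omega)+P(\Omega')\le a$. Take the symmetric difference of $\Omega'$ with each set in the chain from $\Omega$ to $\emptyset$. This is an $(a,v)$-chain from $\Omega\triangle\Omega'$ to $\Omega'$, so $\Omega\triangle\Omega'$ is small. Therefore $W_c\ge a$ for every $a<W$. ∎

**Example 16.** Sample the round two-sphere uniformly. Then $r=\sqrt{k/\pi n}$. By the isoperimetric inequality, $W$ is the length $\sqrt\pi$ of the equator of a sphere of area one. Whatever the lens, density-based Mapper therefore has a node with at least $(2-o(1))\sqrt{nk}$ samples. The height function attains this bound.

## 6. Conclusions and Future Research

### 6.1 Conclusions

We have determined how fine a summary density-based Mapper can give of data on a closed manifold. The main results are:

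1. The optimal sizes of the largest slice and the largest node are asymptotic to $2nrW$ and $2nrW_c$. Lens-space density windows attain the optimum among all linked covers.
2. In dimensions three to seven, covers that asymptotically minimise the largest slice contain slices that subconverge to a minimal hypersurface.
3. The limiting constants are bounded over all sampling densities. For the slices of linked pullback covers, there is no such bound.

### 6.2 Future Research

Our upper bounds use the unprocessed windows $I_x$. Centred windows behave in the same way at regular values of a smooth lens, but we have not determined their optimum over all lenses. Nor do the proofs give an efficient way to find a nearly optimal lens.

Two geometric questions also remain. Temporal data lead to manifolds with boundary, where one expects free-boundary minimal hypersurfaces to appear. It would also be interesting to know whether $W_c$ is always the area of a connected minimal hypersurface, counted with multiplicity.

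## References

D. Bienstock and P. Seymour. Monotonicity in graph searching. *J. Algorithms* 12, 1991.

A. Brown, O. Bobrowski, E. Munch and B. Wang. Probabilistic convergence and stability of random mapper graphs. *J. Appl. Comput. Topol.* 5, 2021.

M. Carrière, B. Michel and S. Oudot. Statistical analysis and parameter selection for Mapper. *J. Mach. Learn. Res.* 19, 2018.

G. Chambers and Y. Liokumovich. Existence of minimal hypersurfaces in complete manifolds of finite volume. *Invent. Math.* 219, 2020.

A. Dey. A comparison of the Almgren–Pitts and the Allen–Cahn min-max theory. *Geom. Funct. Anal.* 32, 2022.

J. Díaz, M. Penrose, J. Petit and M. Serna. Approximating layout problems on random geometric graphs. *J. Algorithms* 39, 2001.

H. Edelsbrunner and D. Grayson. Edgewise subdivision of a simplex. *Discrete Comput. Geom.* 24, 2000.

N. García Trillos and D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220, 2016.

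E. Giusti. *Minimal Surfaces and Functions of Bounded Variation.* Birkhäuser, 1984.

P. Glynn-Adey and Y. Liokumovich. Width, Ricci curvature, and minimal hypersurfaces. *J. Differential Geom.* 105, 2017. arXiv:1408.3656.

M. Guaraco. Min-max for phase transitions and the existence of embedded minimal hypersurfaces. *J. Differential Geom.* 108, 2018.

L. Guth. The width-volume inequality. *Geom. Funct. Anal.* 17, 2007.

Y. Liokumovich and D. Maximo. Waist inequality for 3-manifolds with positive scalar curvature. In *Perspectives in Scalar Curvature*, World Scientific, 2023.

M. Maier, U. von Luxburg and M. Hein. Influence of graph construction on graph-based clustering measures. *Advances in Neural Information Processing Systems* 21, 2008.

F. Marques and A. Neves. Morse index and multiplicity of min-max minimal hypersurfaces. *Camb. J. Math.* 4, 2016. arXiv:1512.06460.

L. McInnes, J. Healy and J. Melville. UMAP: Uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426, 2018.

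D. Mitsche and G. Perarnau. On treewidth and related parameters of random geometric graphs. *SIAM J. Discrete Math.* 31, 2017.

T. Müller and M. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. *Ann. Appl. Probab.* 30, 2020.

Z. Oulhaj, M. Carrière and B. Michel. Gromov–Wasserstein bound between Reeb and Mapper graphs. arXiv:2506.02810, 2025.

M. Pegoraro, A. Conforti and M. Carrière. Building confidence regions for Reeb graphs using the interleaving distance. arXiv:2607.08458, 2026.

J. Pitts. *Existence and Regularity of Minimal Surfaces on Riemannian Manifolds.* Princeton University Press, 1981.

K. Ruscitti and L. McInnes. Improving Mapper's robustness by varying resolution according to lens-space density. arXiv:2410.03862, 2024.

G. Singh, F. Mémoli and G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. *Eurographics Symposium on Point-Based Graphics*, 2007.
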